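\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Convergence Proof and a Corrected Trace Bound for Distributed Filtering under Constant Mismatched Noise Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Lyu, Wen, Shi, Duan, and Duan for the consensus-on-measurement filter with constant mismatched noise covariances. The hypotheses are theirs: detectability, no uncontrollable mode of the nominal model on the unit circle, and positive definite nominal initial and measurement noise covariances. No result on Riccati equations is quoted. The key observation is that averaging a matrix with its Riccati update preserves the strict Riccati inequality, which makes every gain along the averaged iteration stabilizing. Next, we derive their trace bound from one Lyapunov equation. This bound is false as printed, and we prove it after restoring an absolute value and moving a transpose. Their one-step and recursive order relations are also recovered. Finally, two exact examples show that neither correction can be omitted and that the corrected bound is attained.
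\end{abstract}

\section{Introduction}

In a sensor network without a fusion center, each node estimates the state from what its neighbors send. The consensus-on-measurement distributed filter (CMDF) \cite{olfati,battistelli} does so by averaging local information for a fixed number of rounds and then making a Kalman correction. The noise covariances supplied to the filter are rarely the true ones, so the covariance it reports differs from that of its error.

For a single sensor, this discrepancy has a long history. Toda and Patel \cite{toda} bounded the resulting error, Sangsuk-Iam and Bullock \cite{sangsuk} studied its long-run behavior, and Ge et al.~\cite{ge} compared the ideal, reported, and true errors. Lyu et al.~\cite{lyu} carried this program over to CMDF. Their analysis culminates in a steady-state result: the reported and true covariances converge \cite[Theorem~8]{lyu}, and the gap between the limiting traces is controlled by Frobenius norms \cite[Theorem~9]{lyu}. Their convergence proof quotes a Riccati theorem of Chan et al.~\cite{chan} and a theorem on Lyapunov recursions \cite{cattivelli}. Their trace bound is a Kronecker product calculation.

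The difficulty lies in the Riccati theorem, because stabilizability is not assumed. The algebraic equation can then have several positive semi-definite solutions, and the usual iteration from zero can reach the wrong one. De Souza et al.~\cite{desouza} extended the theory of \cite{chan} to singular transition matrices. A standard construction of the right solution is Newton's method \cite{lancaster}, which solves a Lyapunov equation and proves stability of the new gain at every step. Chiang and Fan \cite[Theorems~3.2 and 3.3]{chiang} used the plain Riccati iteration from above, and passed stability from one gain to the next by Stein identities and a kernel inclusion lemma. Theirs is the closest construction to ours that we know. For convergence of the recursion, Anderson and Moore \cite[Section~4.4]{anderson} used a product formula in the stabilizable case, and Del Moral and Horton \cite{delmoral} obtained a Floquet-type representation in the controllable and observable case. Recently, Rawlings et al.~\cite{rawlings} characterized asymptotic stability of the filter without stabilizability by optimization arguments, leaving exponential stability to later work.

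The aim of this paper is to prove the steady-state result, including its Riccati part, from elementary linear algebra. The contributions are as follows.
\begin{enumerate}
\item We prove \cite[Theorem~8]{lyu} under its original hypotheses, allowing singular transition and process noise matrices (\textbf{Theorem~\ref{thm:conv}}). The Riccati solution is obtained from the iteration $X\mapsto\frac12(X+g(X))$, where $g$ is the Riccati map. A one-line induction on the inequality $g(X)<X$ replaces the transfer of stability between successive gains.
\item Under the same hypotheses, we prove the trace bound without vectorization (\textbf{Theorem~\ref{thm:bound}}). The printed statement of \cite[Theorem~9]{lyu} has two slips, each of which makes it false (\textbf{Examples~\ref{ex:sign} and \ref{ex:transpose}}). It is the corrected statement that we prove.
\item For positive definite noise covariances and equal initial indices, the order relations of \cite[Theorems~3, 6, and 7]{lyu} follow from the same single lemma (\textbf{Theorem~\ref{thm:order}}).
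\end{enumerate}
The results of \cite{lyu} on varying the number of consensus rounds are not revisited.

Section~\ref{sec:pre} collects the tools and states the problem, and Section~\ref{sec:ind} defines the indices. Sections~\ref{sec:rel} and \ref{sec:conv} state the results. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\textit{Notations}: $A^T$ is the transpose, $v^*$ the conjugate transpose, and $\Tr(A)$ the trace. The spectral norm, Frobenius norm, and spectral radius are $\|A\|$, $\|A\|_F$, and $\rho(A)$. A matrix is Schur stable if $\rho(A)<1$. For symmetric matrices, $A<B$ ($A\le B$) means that $B-A$ is positive definite (semi-definite).

\section{Preliminaries and Problem Statement}\label{sec:pre}

\subsection{Graph Theory}

The network has $N$ sensors and a doubly stochastic weight matrix $\mathcal L$. We fix a sensor $i$ and a number $L$ of consensus rounds, and omit both from the notation. Put
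\[
w_j=N[\mathcal L^L]_{ij},\qquad \bar l_j=w_j(w_j-1).
\]
All sums, stacks, and block diagonal matrices indexed by $j$ run over the sensors with $w_j>0$. This deletes the zero blocks carried along in \cite{lyu}. Strong connectivity, which is assumed there, will not be needed.

\subsection{Some Useful Facts and a Lemma}

Two textbook facts of linear systems theory are used.

\emph{Hautus tests.} A pair $(F,H)$ is detectable if and only if $Hv\ne0$ whenever $Fv=\lambda v$, $v\neq0$, and $|\lambda|\ge1$. Equivalently, $F-KH$ is Schur stable for some $K$. A number $\lambda$ is an uncontrollable mode of $(F,D)$ if and only if $v^*F=\lambda v^*$ and $v^*D=0$ for some $v\ne0$.

\emph{Lyapunov's theorem.} If $AXA^T<X$ for some $X>0$, then $A$ is Schur stable. If $A$ is Schur stable, then $\|UAU^{-1}\|<1$ for some real invertible $U$, and $X=AXA^T+W$ has the unique solution $\sum_{k\ge0}A^kW(A^T)^k$.

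\vspace{6pt}
The next lemma lists known properties of the Kalman correction; see, e.g., \cite{anderson,sinopoli,delmoral}.

\vspace{6pt}
\begin{lemma}\label{lem}
Given $H$ and $R>0$, define for $Z\ge0$
\begin{align*}
\psi(K,Z)&=(I-KH)Z(I-KH)^T+KRK^T,\\
\kappa(Z)&=ZH^T(HZH^T+R)^{-1},\\
\Gamma(Z)&=\psi(\kappa(Z),Z),\qquad C_Z=I-\kappa(Z)H.
\end{align*}
\begin{enumerate}
\item $\Gamma(Z)\le\psi(K,Z)$ for all $K$, and $\Gamma$ preserves order.
\item $\kappa(Z)=\Gamma(Z)H^TR^{-1}$. If $Z>0$, then $\Gamma(Z)^{-1}=Z^{-1}+H^TR^{-1}H$.
\item $\Gamma(Z)-\Gamma(Y)=C_Z(Z-Y)C_Y^T$ for all $Y,Z\ge0$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:lem} for the proof.

\subsection{Problem Statement}

The state $x_k\in\mathbb R^n$ and the measurements obey
\[
x_{k+1}=Fx_k+\omega_k,\qquad y_{j,k}=H_jx_k+\nu_{j,k}.
\]
The noises have zero mean and covariances $Q_k$ and $R_{j,k}$. The initial estimation error has finite second moment, and it and all the noise vectors are mutually uncorrelated. The filter uses the nominal values
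\[
Q^u_k=Q_k+\Delta Q_k\ge0,\qquad R^u_{j,k}=R_{j,k}+\Delta R_{j,k}>0.
\]
Let $H$, $y_k$, and $\nu_k$ stack the $H_j$, $y_{j,k}$, and $\nu_{j,k}$, and set
\begin{align*}
\tilde R^u_k&=\diag(R^u_{j,k}/w_j),& \tilde R_k&=\diag(R_{j,k}/w_j),\\
\bar R_k&=\diag(R_{j,k}),& \Delta\bar R_k&=\diag(\Delta R_{j,k}).
\end{align*}
After the consensus rounds, the sensor holds the information matrix $H^T(\tilde R^u_k)^{-1}H$ and the information vector $H^T(\tilde R^u_k)^{-1}y_k$. CMDF is therefore the Kalman filter designed for $(F,H,Q^u_k,\tilde R^u_k)$:
\[
\hat x_{k|k}=F\hat x_{k-1|k-1}+K_k(y_k-HF\hat x_{k-1|k-1}),
\]
with $K_k$ defined below. The problem is to compare its reported and true covariances, prove that they converge, and bound the gap between the limits.

\section{Performance Evaluation Indices}\label{sec:ind}

Unless stated otherwise, $\psi$, $\kappa$, and $\Gamma$ are formed with $R=\tilde R^u_k$. The \emph{nominal index} is the covariance reported by the filter:
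\begin{equation}\label{eq:nom}
\begin{aligned}
\Sigma^f_{k|k-1}&=F\Sigma^f_{k-1|k-1}F^T+Q^u_{k-1},\\
\Sigma^f_{k|k}&=\Gamma(\Sigma^f_{k|k-1}),\qquad K_k=\kappa(\Sigma^f_{k|k-1}).
\end{aligned}
\end{equation}
The \emph{standard index} $\Sigma_{k|k-1}$, $\Sigma_{k|k}$ obeys the same recursion with $Q_{k-1}$ and $\tilde R_k$ in place of $Q^u_{k-1}$ and $\tilde R^u_k$. It appears only in Theorem~\ref{thm:order}, where $\tilde R_k>0$.

The error $e_k=x_k-\hat x_{k|k}$ satisfies $e_k=(I-K_kH)(Fe_{k-1}+\omega_{k-1})-K_k\nu_k$. Hence the \emph{estimation error covariance} obeys
\begin{equation}\label{eq:true}
\begin{aligned}
\Sigma^t_{k|k-1}&=F\Sigma^t_{k-1|k-1}F^T+Q_{k-1},\\
\Sigma^t_{k|k}&=(I-K_kH)\Sigma^t_{k|k-1}(I-K_kH)^T\\
&\quad+K_k\bar R_kK_k^T.
\end{aligned}
\end{equation}
Finally, write $B_k=(\tilde R^u_k)^{-1}H$ and define, as in \cite{lyu},
\begin{align*}
\Phi^f_k&=B_k^T\tilde R^u_kB_k,& \Phi^t_k&=B_k^T\bar R_kB_k,\\
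\Phi_k&=H^T\tilde R_k^{-1}H,& \Phi^{ts}_k&=B_k^T(\bar R_k-\tilde R_k)B_k.
\end{align*}
By Lemma~\ref{lem}-2,
\begin{equation}\label{eq:gain}
K_k=\Sigma^f_{k|k}B_k^T.
\end{equation}

\section{Relations among the Indices}\label{sec:rel}

This section concerns finite horizons and is independent of the convergence analysis.

\vspace{6pt}
\begin{assumption}\label{ass:order}
The three posterior indices coincide at time $k_0$, and all actual and nominal noise covariances are positive definite.
\end{assumption}

\vspace{6pt}
\begin{theorem}\label{thm:order}
Let Assumption~\ref{ass:order} hold and let $m>k_0$. In each item, the hypothesis is imposed for all $k_0<k\le m$.
\begin{enumerate}
\item If $\Phi^{ts}_k\ge0$, then $\Sigma_{m|m}\le\Sigma^t_{m|m}$.
\item If $\Phi^f_k\le\Phi^t_k$ and $\Delta Q_{k-1}\le0$, then $\Sigma^f_{m|m}\le\Sigma^t_{m|m}$.
\item If $\Phi_k\le\Phi^f_k$ and $\Delta Q_{k-1}\le0$, then $\Sigma^f_{m|m}\le\Sigma_{m|m}$.
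\end{enumerate}
Items 2) and 3) also hold with their three inequalities reversed.
\end{theorem}

See Appendix~\ref{app:order} for the proof.

\vspace{6pt}
\begin{remark}
Each chain of inequalities in \cite[Theorems~3, 6, and 7]{lyu} combines two of these implications. The proof is a condensed form of the argument given there.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

From now on, the noise covariances are constant and their time subscripts are omitted. The steady-state form of \eqref{eq:nom} is the algebraic Riccati equation
\begin{equation}\label{eq:dare}
\bar\Sigma^f=\bar F\bar\Sigma^f\bar F^T+FK\tilde R^uK^TF^T+Q^u,
\end{equation}
where $K=\kappa(\bar\Sigma^f)$ and $\bar F=F(I-KH)$. With $\Sigma^f=\Gamma(\bar\Sigma^f)$, it reads $\bar\Sigma^f=F\Sigma^fF^T+Q^u$. A solution $\bar\Sigma^f\ge0$ is \emph{stabilizing} if $\bar F$ is Schur stable. The steady-state form of \eqref{eq:true} is the Lyapunov equation
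\begin{equation}\label{eq:dle}
\bar\Sigma^t=\bar F\bar\Sigma^t\bar F^T+FK\bar RK^TF^T+Q.
\end{equation}
The following hypothesis is \cite[Assumption~3]{lyu}.

\vspace{6pt}
\begin{assumption}\label{ass:conv}
The pair $(F,H)$ is detectable. With $Q^u=DD^T$, no uncontrollable mode of $(F,D)$ has modulus one. Moreover, $\Sigma^f_{0|0}>0$.
\end{assumption}

\vspace{6pt}
\begin{theorem}\label{thm:conv}
For constant noise covariances and under Assumption~\ref{ass:conv}, equation \eqref{eq:dare} has a unique stabilizing solution $\bar\Sigma^f$, and the corresponding equation \eqref{eq:dle} has a unique solution $\bar\Sigma^t$. For every $\Sigma^t_{0|0}\ge0$,
\[
\lim_{k\to\infty}\Sigma^f_{k|k-1}=\bar\Sigma^f,\qquad
\lim_{k\to\infty}\Sigma^t_{k|k-1}=\bar\Sigma^t.
\]
\end{theorem}

See Appendix~\ref{app:conv} for the proof.

\vspace{6pt}
\begin{remark}
The Riccati solution in \cite[Theorem~8]{lyu} must be read as the stabilizing one. For $F=2$, $H=\tilde R^u=1$, and $Q^u=0$, both $0$ and $3$ solve \eqref{eq:dare}.
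\end{remark}

\vspace{6pt}
\begin{remark}
The main simplification is Step~1 of the proof. If $g(X)<X$, the gain at $X$ is stabilizing by Lyapunov's theorem. The plain iteration can lose this strict inequality at once when $F$ is singular, whereas the averaged iteration keeps it. Thus no relation between successive gains is needed, in contrast to \cite{lancaster,chiang}. The proof also uses no state decomposition, symplectic pencil, or perturbation of $Q^u$.
\end{remark}

\vspace{6pt}
\begin{remark}
Averaging a map with the identity is due to Krasnosel'skii \cite{kras}, and deducing stability of a gain from a decreasing Riccati step goes back to Bitmead et al.~\cite{bitmead}. We have not seen averaging used to keep the Riccati inequality strict. Steps~2 and 4 are standard arguments. Step~3 uses the two relations of Anderson and Moore \cite[Section~4.4]{anderson}. Combining them in one quadratic inequality removes the need for a separate proof that the covariances are bounded.
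\end{remark}

\vspace{6pt}
\begin{theorem}\label{thm:bound}
In the setting of Theorem~\ref{thm:conv}, let $P$ solve $P=\bar F^TP\bar F+I$, and put
\[
S=\Sigma^fF^TPF\Sigma^f,\qquad G_j=H_j^T(R^u_j)^{-1}H_j.
\]
Then, with $B=(\tilde R^u)^{-1}H$,
\begin{equation}\label{eq:exact}
\begin{aligned}
\Tr(\bar\Sigma^t-\bar\Sigma^f)&=\sum_j\bar l_j\Tr(SG_j)\\
&\quad-\Tr(BSB^T\Delta\bar R)-\Tr(P\Delta Q).
\end{aligned}
\end{equation}
Consequently,
\begin{equation}\label{eq:bound}
\max\{0,\Tr(\bar\Sigma^f)-\delta\}\le\Tr(\bar\Sigma^t)\le\Tr(\bar\Sigma^f)+\delta,
\end{equation}
where $\|\Delta\bar R\|_F^2=\sum_j\|\Delta R_j\|_F^2$ and
\begin{align*}
\delta&=\sum_j|\bar l_j|\,\|S\|_F\|G_j\|_F\\
&\quad+\|BSB^T\|_F\|\Delta\bar R\|_F+\|P\|_F\|\Delta Q\|_F.
\end{align*}
\end{theorem}

See Appendix~\ref{app:bound} for the proof.

\vspace{6pt}
\begin{remark}\label{rem:fix}
Theorem~9 in the August 2024 version of \cite{lyu} is \eqref{eq:bound} with $\bar l_j$ in place of $|\bar l_j|$ and with $F\Sigma^fP\Sigma^fF^T$ in place of $S$. The statements agree in every other respect.
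\end{remark}

\section{Numerical Examples}\label{sec:ex}

Each example isolates one of the corrections in Remark~\ref{rem:fix}. Both satisfy Assumption~\ref{ass:conv} for any $\Sigma^f_{0|0}>0$, both networks are strongly connected, and all values are exact.

\vspace{6pt}
\begin{example}\label{ex:sign}
Take $n=1$, $N=2$, $i=L=1$, and
\[
\mathcal L=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad F=1,\quad H_1=0,\quad H_2=1.
\]
Let all actual and nominal noise variances be $1$. Then $w_2=\frac12$, $\bar l_2=-\frac14$, $\bar\Sigma^f=2$, $\Sigma^f=1$, $K=(0,\frac12)$, $\bar F=\frac12$, and $P=S=\frac43$. Equation \eqref{eq:dle} gives $\bar\Sigma^t=\frac53$. Without the absolute value, $\delta$ would be $-\frac13$, and the lower bound would assert $\frac73\le\frac53$. With it, $\delta=\frac13$ and the lower bound is attained.
\end{example}

\vspace{6pt}
\begin{example}\label{ex:transpose}
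Take $n=2$, $N=1$, $Q=Q^u=I$, $R_1=2$, $R^u_1=1$, and
\[
F=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad H=(1,\ 0).
\]
Then $\bar l_1=0$, $\bar\Sigma^f=\diag(1,\frac32)$, $\Sigma^f=\diag(\frac12,\frac32)$, $\bar F=\frac12F$, and $\bar\Sigma^t=\diag(1,\frac74)$. The traces differ by $\frac14$. Since $HF=0$, using $F\Sigma^fP\Sigma^fF^T$ for $S$ would give $\delta=0$. In Theorem~\ref{thm:bound}, $P=\diag(\frac54,1)$, $S=\diag(\frac14,0)$, and $\delta=\frac14$, so the upper bound is attained.
\end{example}

\section{Conclusion}\label{sec:end}

For constant noise covariances and under Assumption~\ref{ass:conv}, the convergence of CMDF has been derived from a completion of squares, an averaged iteration, and the criteria of Hautus and Lyapunov. The trace bound, with its two corrections, then follows from an exact identity. A natural next question is whether the same iteration helps for filters that also average their prior information, where the Riccati equations of the sensors are coupled.

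\appendices

\section{Proof of Lemma~\ref{lem}}\label{app:lem}

Put $M=HZH^T+R>0$, so that $ZH^T=\kappa(Z)M$. Completing the square gives
\[
\psi(K,Z)=C_ZZ+(K-\kappa(Z))M(K-\kappa(Z))^T.
\]

Item 1): The identity shows that $\Gamma(Z)=C_ZZ\le\psi(K,Z)$. If $Z\le Y$, then $\Gamma(Z)\le\psi(\kappa(Y),Z)\le\Gamma(Y)$.

Item 2): We have
\[
\Gamma(Z)H^T=\kappa(Z)M-\kappa(Z)(M-R)=\kappa(Z)R.
\]
Thus $C_Z=I-\Gamma(Z)\Theta$ with $\Theta=H^TR^{-1}H$. For $Z>0$, the relation $\Gamma(Z)=C_ZZ$ becomes $\Gamma(Z)(Z^{-1}+\Theta)=I$.

Item 3): Since $\Gamma(Y)$ is symmetric,
\begin{align*}
&C_Z(Z-Y)C_Y^T=\Gamma(Z)C_Y^T-C_Z\Gamma(Y)\\
&\quad=\Gamma(Z)(I-\Theta\Gamma(Y))-(I-\Gamma(Z)\Theta)\Gamma(Y)\\
&\quad=\Gamma(Z)-\Gamma(Y).
\end{align*}

\section{Proof of Theorem~\ref{thm:order}}\label{app:order}

Write $C=I-K_kH$. Apply Lemma~\ref{lem}-1 to the standard index, with $R=\tilde R_k$ and the gain $K_k$. Together with \eqref{eq:nom}--\eqref{eq:gain} and Lemma~\ref{lem}-2, this gives
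\begin{align*}
\Sigma^t_{k|k}-\Sigma_{k|k}&\ge C(\Sigma^t_{k|k-1}-\Sigma_{k|k-1})C^T\\
&\quad+\Sigma^f_{k|k}\Phi^{ts}_k\Sigma^f_{k|k},\\
\Sigma^t_{k|k}-\Sigma^f_{k|k}&=C(\Sigma^t_{k|k-1}-\Sigma^f_{k|k-1})C^T\\
&\quad+\Sigma^f_{k|k}(\Phi^t_k-\Phi^f_k)\Sigma^f_{k|k},\\
(\Sigma^f_{k|k})^{-1}-\Sigma_{k|k}^{-1}&=(\Sigma^f_{k|k-1})^{-1}-\Sigma_{k|k-1}^{-1}+\Phi^f_k-\Phi_k.
\end{align*}
Inversion reverses order on positive definite matrices. Hence these relations show that the correction step preserves the orders in Items 1), 2), and 3), respectively. The prediction step preserves them too, by the sign of $\Delta Q_{k-1}$ in Items 2) and 3). Induction from $k_0$ proves the claims. The last two relations are equalities, so the reversed statements follow as well.

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

For $X\ge0$, put $Z=FXF^T+Q^u$ and define
\[
g(X)=\Gamma(Z),\qquad A_X=(I-\kappa(Z)H)F.
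\]
Both are continuous in $X$, and $\Sigma^f_{k|k}=g(\Sigma^f_{k-1|k-1})$. The fixed points $X\ge0$ of $g$ correspond to the solutions $Z\ge0$ of \eqref{eq:dare}. By Lemma~\ref{lem}, $g$ preserves order and
\begin{gather}
g(X)=A_XXA_X^T+\psi(\kappa(Z),Q^u)\ge A_XXA_X^T,\label{eq:joseph}\\
g(X)-g(Y)=A_X(X-Y)A_Y^T.\label{eq:diff}
\end{gather}

\vspace{6pt}
\emph{Step 1: A fixed point with spectral radius at most one.}
By the Hautus test, $(F,HF)$ is detectable along with $(F,H)$. Choose $J$ such that $\hat A=(I-JH)F$ is Schur stable, and let $X_0>0$ solve
\[
X_0=\hat AX_0\hat A^T+\psi(J,Q^u)+I.
\]
Lemma~\ref{lem}-1, with the gain $J$, gives $g(X_0)\le X_0-I<X_0$. Define
\[
X_{m+1}=\tfrac12\big(X_m+g(X_m)\big).
\]
If $g(X_m)<X_m$, the midpoint lies strictly between these two matrices. Since $g$ preserves order,
\begin{equation}\label{eq:key}
0\le g(X_{m+1})\le g(X_m)<X_{m+1}<X_m.
\end{equation}
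By induction, \eqref{eq:key} holds for all $m$. Hence $X_m$ decreases to a limit $\Sigma^f\ge0$, and $g(\Sigma^f)=\Sigma^f$ by continuity. By \eqref{eq:joseph}, $A_{X_m}X_mA_{X_m}^T<X_m$, so $\rho(A_{X_m})<1$. Therefore $A:=A_{\Sigma^f}$ satisfies $\rho(A)\le1$.

\vspace{6pt}
\emph{Step 2: No eigenvalue lies on the unit circle.}
Put $\bar\Sigma^f=F\Sigma^fF^T+Q^u$ and $K=\kappa(\bar\Sigma^f)$. At the fixed point, \eqref{eq:joseph} reads
\[
\Sigma^f-A\Sigma^fA^T=(I-KH)DD^T(I-KH)^T+K\tilde R^uK^T.
\]
Suppose $v^*A=\lambda v^*$ with $v\ne0$ and $|\lambda|=1$. The quadratic form of the left side vanishes at $v$. Hence $v^*K=0$, and then $v^*D=0$ and $v^*F=v^*A=\lambda v^*$. This contradicts Assumption~\ref{ass:conv}. Thus $A=(I-KH)F$ is Schur stable, and so is $\bar F=F(I-KH)$, which has the same eigenvalues.

If $Y\ge0$ is another fixed point with $A_Y$ Schur stable, then \eqref{eq:diff} gives $Y-\Sigma^f=A_Y^k(Y-\Sigma^f)(A^T)^k\to0$. So the stabilizing solution is unique.

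\vspace{6pt}
\emph{Step 3: The nominal index converges.}
Let $Y_k=\Sigma^f_{k|k}$ and $\Psi_k=A_{Y_{k-1}}\cdots A_{Y_0}$. Iterating \eqref{eq:joseph} and \eqref{eq:diff} gives
\begin{equation}\label{eq:prod}
\Psi_kY_0\Psi_k^T\le Y_k=\Sigma^f+\Psi_k(Y_0-\Sigma^f)(A^T)^k.
\end{equation}
Let $\mu>0$ be the least eigenvalue of $Y_0$, and let $c=\|Y_0-\Sigma^f\|\sup_k\|A^k\|<\infty$. Taking norms yields
\[
\mu\|\Psi_k\|^2\le\|\Sigma^f\|+c\|\Psi_k\|,
\]
so $\Psi_k$ is bounded. Since $A^k\to0$, the equality in \eqref{eq:prod} shows that $Y_k\to\Sigma^f$. Hence $\Sigma^f_{k|k-1}\to\bar\Sigma^f$ and $K_k\to K$.

\vspace{6pt}
\emph{Step 4: The estimation error covariance converges.}
As $\bar F$ is Schur stable, \eqref{eq:dle} has a unique solution $\bar\Sigma^t$, and $\bar\Sigma^t\ge0$. Put $E_k=\Sigma^t_{k|k-1}-\bar\Sigma^t$ and $\bar F_k=F(I-K_kH)$. By \eqref{eq:true}, $E_{k+1}=\bar F_kE_k\bar F_k^T+V_k$, where
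\[
V_k=\bar F_k\bar\Sigma^t\bar F_k^T+FK_k\bar RK_k^TF^T+Q-\bar\Sigma^t.
\]
By Step~3 and \eqref{eq:dle}, $\bar F_k\to\bar F$ and $V_k\to0$. Choose $U$ and $q$ with $\|U\bar FU^{-1}\|^2<q<1$. For all large $k$,
\[
\|UE_{k+1}U^T\|\le q\|UE_kU^T\|+\|UV_kU^T\|.
\]
Since $q<1$ and the last term tends to zero, $E_k\to0$.

\section{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

Let $E=\bar\Sigma^t-\bar\Sigma^f$. Subtract \eqref{eq:dare} from \eqref{eq:dle} and use $K=\Sigma^fB^T$ from Lemma~\ref{lem}-2:
\[
E-\bar FE\bar F^T=F\Sigma^f(\Phi^t-\Phi^f)\Sigma^fF^T-\Delta Q.
\]
Multiply by $P$ and take traces. Since $P-\bar F^TP\bar F=I$,
\[
\Tr(E)=\Tr\big(S(\Phi^t-\Phi^f)\big)-\Tr(P\Delta Q).
\]
The blocks of $B$ are $w_j(R^u_j)^{-1}H_j$, and $R_j=R^u_j-\Delta R_j$. Therefore
\[
\Phi^f=\sum_jw_jG_j,\qquad \Phi^t=\sum_jw_j^2G_j-B^T\Delta\bar RB,
\]
which proves \eqref{eq:exact}. Applying $|\Tr(XY)|\le\|X\|_F\|Y\|_F$ to each term gives $|\Tr(E)|\le\delta$. Together with $\bar\Sigma^t\ge0$, this is \eqref{eq:bound}.

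\end{document}
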